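# Economic lot-sizing with remanufacturing and backlogging: a complexity dichotomy for time-invariant linear costs

Claude

*Autonomous unpublished manuscript*

We study single-item lot-sizing in which demand may be backlogged and every delivered item returns for remanufacturing or disposal $k$ periods later, with $k$ part of the input. Costs are linear and time-invariant, and there are no set-ups or capacities. Let $\Delta$ be the saving from remanufacturing an item instead of replacing it, $h>0$ the smaller holding cost, and $\beta>0$ the backlogging cost. If $\Delta\le\max\{\beta,2\beta-h\}$, an optimal integer plan can be found in polynomial time. For every other fixed cost vector, every rational polytope in the non-negative orthant is a coordinate projection of the optimal plans of some instance, and the integer problem is strongly NP-hard. We also treat independent random demands, observed at the start of each period, when used items cost no more to hold than new ones. That problem is PSPACE-hard above the same threshold. It has a polynomial-time approximation scheme for every fixed cost vector with positive remanufacturing cost.

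## 1. Introduction

A firm that circulates pallets, containers or tools gets back only what it has delivered. If it lets a customer wait, it also delays the return of that customer's item. Backlogging can therefore be used to make returns arrive when they are needed.

Golany *et al.* (2001) formulated lot-sizing with remanufacturing and disposal as a network flow problem. They proved it NP-hard for concave costs and solved it in polynomial time for linear costs. They excluded backlogging, because returns would then follow fulfilled demand and would no longer be data. Their paper closes by naming this extension and random demand as difficult open directions.

Later complexity results keep the returns exogenous. Van den Heuvel (2004) and Retel Helmrich *et al.* (2014) proved NP-hardness with time-invariant set-up costs, and Arulselvan *et al.* (2021) ruled out a fully polynomial approximation scheme. The hardness in these papers comes from set-ups, and the problems remain solvable in pseudo-polynomial time. Returns that depend on earlier sales or demands appear in the stochastic models of Cohen *et al.* (1980) and Kiesmüller and Van der Laan (2001), which concern control policies. We know of no earlier complexity classification for the model with backlogging.

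We give such a classification for time-invariant linear costs with positive holding and backlogging rates, when every item is reusable. The dividing line is
$$\Delta=\max\{\beta,\,2\beta-h\}.$$
On or below this line, the integer problem is polynomial (Theorem 2). Above it, the problem is universal (Theorem 1): with the costs fixed, the usage time and the demands can encode any bounded linear or integer program. In particular, the integer problem is strongly NP-hard whenever reuse saves at least the cost of two periods of waiting. This kind of universality is known for three-way transportation problems (De Loera and Onn, 2006).

The construction also applies to random demand. Classical single-item inventory control with independent discrete demands and convex costs has a fully polynomial approximation scheme (Halman *et al.*, 2009). Above the threshold, our integer problem has none unless P = NP. When used items cost no more to hold than new ones, exact optimization there is PSPACE-hard (Theorem 3). Under that holding-cost condition, and for fixed costs with positive remanufacturing cost, we give an approximation scheme whose exponent does not depend on $k$ (Theorem 4).

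Section 2 defines the model. Section 3 proves universality, and Section 4 gives the polynomial algorithm. Section 5 treats random demand, and Section 6 lists what remains open.

## 2. Problem definition and model formulation

An instance consists of a horizon $T$, a usage time $1\le k\le T$ and integer demands $D_1,\dots,D_T\ge0$ with sum $N$. The variables of period $t$ are:

- $x_t$, $z_t$, $v_t$ = numbers of items produced, remanufactured and disposed of;
- $y_t$, $u_t$ = closing inventories of new and used items;
- $s_t$ = number of items delivered;
- $b_t$ = closing backlog.

The unit costs are rational. They are $P,R\ge0$ for production and remanufacturing, $S$ for disposal, $H,W>0$ for holding new and used items, and $\beta>0$ for backlog. Items that return after period $T$ are disposed of. The problem is
$$\min\ \sum_{t=1}^T(Px_t+Rz_t+Sv_t+Hy_t+Wu_t+\beta b_t)+S\sum_{t=T-k+1}^Ts_t$$
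subject to, for $t=1,\dots,T$,
$$x_t+z_t+y_{t-1}-y_t=s_t,\qquad z_t+v_t+u_t-u_{t-1}=s_{t-k},\qquad s_t+b_t-b_{t-1}=D_t .$$
All variables are non-negative, and $y_T=u_T=b_T=0$. Demands and variables outside the horizon are zero. A feasible solution is a *plan*.

Put $\Delta=P+S-R$ and $h=\min\{H,W\}$. Every item produced is eventually disposed of, so a plan costs
$$RN+\sum_t(\Delta x_t+Hy_t+Wu_t+\beta b_t).\tag{1}$$
If $\Delta\le0$, then $x_t=D_t$ is optimal. We assume $\Delta>0$ from now on.

### Example

Take the costs used by Golany *et al.*: $P=10$, $H=3$, $R=5$, $W=1$, $S=0$. Let $k=2$ and $D=(1,1,0,0,1)$. The best plan without backlog uses two items and costs 26. If the second customer waits one period, one item serves everybody at cost $20+\beta$. So backlogging can pay for every $\beta<6$. For these costs, our theorems show that the integer problem is polynomial when $\beta\ge3$ and strongly NP-hard when $0<\beta<3$.

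### A formulation with one stock

Let $E_t=D_{t-k+1}+\dots+D_t$. The number of items with customers at the end of period $t$ is
$$Q_t=E_t-b_t+b_{t-k}.$$
A *schedule* is a pair $(b,I)\ge0$, supported on $1\le t<T$, for which $s_t=D_t+b_{t-1}-b_t\ge0$. Here $I_t$ is the idle stock. Put $F_t=Q_t+I_t$ and $f_t=F_t-F_{t-1}$. The cost of the schedule is
$$C=\sum_{t\ge1}\left(\Delta f_t^++hI_t+\beta b_t\right).\tag{2}$$
For $t>T$ we have $f_t=-s_{t-k}\le0$.

**Lemma 1.** *A plan of cost $RN+C$ yields a schedule of cost at most $C$. A schedule of cost $C$ yields a plan of cost at most $RN+C$. Both conversions preserve $b$ and integrality. If $W\le H$, neither uses information about future periods.*

**Proof.** Given a plan, take $I=y+u$. Then $f_t=x_t-v_t\le x_t$ for $t\le T$.

Given a schedule, let $e_t=u_{t-1}+s_{t-k}-s_t$ and set
$$x_t=e_t^-,\quad z_t=s_t-x_t,\quad u_t=\min\{I_t,e_t^+\},\quad v_t=e_t^+-u_t,\quad y_t=0.$$
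With $J_t=I_t-u_t\ge0$ we have $f_t=x_t-v_t+J_t-J_{t-1}$. If $v_t>0$, then $x_t=J_t=0$. Hence $x_t+J_t-J_{t-1}\le f_t^+$ in all cases, and $\sum x_t\le\sum f_t^+$. This settles the case $W\le H$.

If $H<W$, modify this plan. Dispose on return of the items that are never delivered again, and remanufacture the others on return. The remaining stock is then held at rate $H$. ■

## 3. Computational complexity when backlogging is cheap

**Theorem 1.** *Fix any costs with $\Delta>\max\{\beta,2\beta-h\}$. Let $\mathcal P=\{w\in\mathbb R^n_+:Aw\le c\}$ be bounded, with $A$ and $c$ integral. In polynomial time one can construct an instance, a number $C^*$ and periods $t_1,\dots,t_n$ such that:*

1. *no plan costs less than $C^*$;*
2. *the vectors $(b_{t_1},\dots,b_{t_n})$ of the plans of cost $C^*$ are exactly the points of $\mathcal P$;*
3. *those of the integer plans of cost $C^*$ are exactly the integer points of $\mathcal P$.*

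*Moreover, the integer problem with these costs is strongly NP-hard.*

We first express $\mathcal P$ as a planar circuit. We then write the periods in rows of length $k$ and draw the circuit in a table of dual prices. Finally, we choose demands for which complementary slackness enforces the circuit.

### 3.1. Circuits

A *circuit* acts on an ordered list of wires, each carrying a real value. It has four operations:

- SOURCE inserts two adjacent wires whose values sum to at least zero.
- COPY replaces a wire by two adjacent wires, each with at least its value.
- ADD replaces two adjacent wires by one whose value is at least their sum.
- TEST ends a wire and requires its value to be at most a given integer.

A wire may also end without a test.

Adjacent wires with values $\varphi,\psi$ can be exchanged by an inequality version of the familiar add-and-subtract crossover. Insert two sources between them, giving
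$$\varphi,\ p',\ p,\ r,\ r',\ \psi.$$
Copy $p'$ and $r'$, and test $\varphi+p'\le0$ and $r'+\psi\le0$. This forces $p\ge\varphi$ and $r\ge\psi$. Add $p$ and $r$, copy the sum, and add the remaining $p'$ and $r'$ to the two copies. The results are at least $\psi$ and $\varphi$, in that order, and equality is attainable.

To represent $\mathcal P$, take one source for each variable and call its second value $w_j$. Its first value is at least $-w_j$. Compute each row of $Aw$ by copying, exchanging and adding, with repeated doubling for large coefficients. Test it against the corresponding entry of $c$.

This circuit has polynomial size, and any valid assignment satisfies $Aw\le c$. Conversely, each $w\in\mathcal P$ has an *exact* assignment, in which every SOURCE, COPY and ADD holds with equality. It is integral when $w$ is.

By Cramer's rule we can compute an integer $M\ge1$, of polynomial length, that bounds the absolute values of the test constants and of all values in these exact assignments. If $\mathcal P\subseteq[0,1]^n$ and the data are polynomially bounded, we can take $M$ polynomially bounded.

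### 3.2. Prices

**Lemma 2.** *Let $0\le d_t\le\Delta$ for $1\le t\le T$, let $d_t=\Delta$ for $t>T$, and put $g_t=d_{t+1}-d_t$. Suppose that*
$$g_t\ge-h\quad\text{and}\quad g_t-g_{t+k}\le\beta\qquad(1\le t<T).\tag{3}$$
*Then every schedule has $C\ge\sum_tg_tE_t$. Equality holds if and only if, for all $t\le T$,*
$$\begin{aligned}b_t>0&\Rightarrow g_t-g_{t+k}=\beta,&\qquad I_t>0&\Rightarrow g_t=-h,\\ f_t>0&\Rightarrow d_t=0,& f_t<0&\Rightarrow d_t=\Delta.\end{aligned}$$

**Proof.** Summation by parts gives $\sum(\Delta-d_t)f_t=\sum g_tF_t$. Substituting $F_t=E_t+I_t-b_t+b_{t-k}$, we obtain
$$C=\sum_tg_tE_t+\sum_t\left[d_tf_t^++(\Delta-d_t)f_t^-+(h+g_t)I_t+(\beta-g_t+g_{t+k})b_t\right].$$
Each term in brackets is non-negative, and all vanish for $t>T$. ■

A schedule that attains equality is called *tight*.

### 3.3. The table

Write the periods in rows of length $k$, so that cell $t+k$ is directly below cell $t$. Positions are given as (row, column), relative to a local origin.

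Each cell receives an entry. Blank cells have entry zero, and every row will sum to zero. We let $d_t$, the *depth* at the left edge of cell $t$, be the sum of the entries to its left. Thus the entry of cell $t<T$ is $g_t$.

Some entries are grouped into horizontal *segments*, shown in brackets. Underlined cells are *marked*; they are the cells intended to carry backlog. Some boundaries between horizontal neighbors, all at depth zero, are declared to be *joints*. Each joint has an integer constant $\gamma$, which is zero unless stated otherwise.

Put
$$L=\lfloor\beta/h\rfloor,\qquad q=Lh-\beta\in(-h,0],\qquad m=L+2.$$
The symbol $(-h)^j$ means $j$ consecutive entries $-h$.

**Atoms.** An *atom* at $(r,c)$ consists of three segments:

| Segment | First cell | Entries |
|---|---|---|
| top | $(r-1,c+1)$ | $[\underline{Lh},(-h)^L]$ |
| middle | $(r,c)$ | $[\underline\beta,q,(-h)^L]$ |
| bottom | $(r+1,c)$ | $[0]$ |

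**Wires.** A wire is a sequence of atoms. An atom at $(0,0)$ can be followed in three ways.

- A *step* places the next atom at $(0,m)$, with a joint between the two middles.
- A *long step* places it at $(0,2m-1)$ and adds an auxiliary atom at $(1,m-1)$. The auxiliary top fills the space between the two middles and has a joint at each end.
- A *drop* places it at $(2,-m)$, with a joint between the new top, on the left, and the old bottom.

**COPY, SOURCE and TEST.** A COPY is an atom followed by both a step and a drop.

A SOURCE consists of atoms at $(0,0)$ and $(1,-m)$, with a joint between the top of the second and the middle of the first. The first is left by steps and the second by drops. In the source of $w_j$, the marked top cell of the second atom is the *read-out cell* $t_j$.

A TEST is a joint between the last middle of a wire and the blank cell to its right. Its constant $\gamma$ is the test constant.

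**ADD when $L=0$.** Place input atoms $A$ at $(-2,-1)$ and $B$ at $(2,-3)$, and the output atom $O$ at $(0,1)$. Add atoms $U$ at $(-1,0)$ and $V$ at $(1,-1)$. The bottom of $U$ and the top of $V$ share the marked cell $(0,0)$.

There are three joints: between the middle of $A$ and the top of $U$, between the middle of $B$ and the bottom of $V$, and between $(0,0)$ and the middle of $O$. Wires enter and leave by steps.

**ADD when $L\ge1$.** Place $A$ at $(-2,-3L-3)$, $B$ at $(2,-L-1)$ and $O$ at $(2,L+1)$. Add the following entries:

| Row | First column | Entries |
|---|---|---|
| $-2$ | $-2L-1$ | $[\underline{Lh},(-h)^L]\ \ [\underline{Lh},(-h)^L]$ |
| $-1$ | $-2L-1$ | $[q,(-h)^L,q,(-h)^{L-1},\underline{2\beta-h}]$ |
| $-1$ | $1$ | $[(-h)^L,\underline{Lh}]\ \ [(-h)^L,\underline{Lh}]$ |
| $-1$ | $2L+4$ | $[(-h)^L,\underline{Lh}]$ |
| $0$ | $0$ | $[\underline{\beta-h},(-h)^{L-1},\underline\beta,q,(-h)^L,q,\underline\beta,(-h)^L,q]$ |
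| $1$ | $L$ | $[0]$ |
| $1$ | $2L+3$ | $[0]$ |

Put joints between the middle of $A$ and $(-2,-2L-1)$, and between the top of $O$ and $(1,2L+3)$. The cell $(1,0)$, which ends the top of $B$, is called *special*. Column 0 reads $2\beta-h,\ \beta-h,\ -h$ in rows $-1,0,1$.

Row $-1$ is shifted to depth $\Delta$ as follows. Choose an integer $\nu$ with $\Delta/\nu<h$. Put $\nu$ entries $\Delta/\nu$ just left of column $-3L-3$, and $\nu$ entries $-\Delta/\nu$ just right of column $3L+4$. The cells above and below these entries stay blank. Atom $A$ is entered by a drop from a wire running in row $-4$. Atom $B$ is entered by steps, and $O$ is left by steps.

**Layout.** Draw the wires from left to right, with the first wire of the list on top, and lay out the operations in order. Away from the gadgets, keep different wires at least ten cells apart. Use long steps only away from drops and gadgets.

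Since $m$ and $2m-1$ are coprime, a straight run can have any sufficiently large length. Drops lower a wire by any even number of rows. We can therefore make room anywhere by dropping the wires below, lowest first. We can also steer two adjacent wires into an ADD whenever their rows have the same parity.

If the parities differ, insert a source $(p',p)$ below the upper wire $\varphi$, with $p'$ in a row of the same parity as $\varphi$. Test $\varphi+p'\le0$ and continue with $p\ge\varphi$. This wire has the other parity.

Each operation needs polynomially many rows and columns. Surround the drawing by a blank margin two cells wide. This determines $k$ and $T$.

**The hypotheses of Lemma 2.** Every segment sums to zero, and every entry is at least $-h$. Partial sums within an atom's segments lie in $[0,\beta]$. In the ADD for $L\ge1$, partial sums of the listed segments lie in $[-(2\beta-h),0]$ in row $-1$, and in $[0,2\beta-h]$ in the other rows. Since $\Delta>\max\{\beta,2\beta-h\}$, all depths lie in $[0,\Delta]$. Inside an atom's segments they lie strictly between $0$ and $\Delta$.

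Call cell $t$ *open* if $g_t-g_{t+k}=\beta$. Every marked cell is open. The entries $\Delta/\nu$ are smaller than $\beta$ and lie above blanks. All other unmarked entries are non-positive, which leaves three cases.

- If $h<\beta$, then $g_t-g_{t+k}<\beta$ at every unmarked cell.
- If $h>\beta$, the only negative entries lie below marked cells, so the same holds.
- If $h=\beta$, then (3) holds, and an unmarked cell is open only if it is a zero directly above an entry $-h$.

The value $g_T=\Delta$ only helps in (3). So Lemma 2 applies.

When $h=\beta$, we will need the following cells not to be open: the $q$-cell and the bottom of each atom, the blank cell at a joint, and the cells $(-1,-2L-1)$ and $(1,2L+3)$ of an ADD. By the coordinates above, none of them lies directly above an entry $-h$.

### 3.4. The demands

Let $\Gamma=3M+2$. Define reference values for $1\le t\le T$:

- $\bar b_t=\Gamma$ at marked cells other than read-out cells, and $\bar b_t=0$ elsewhere.
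- $\bar I_t=\Gamma$ at non-special cells with entry $-h$, and $\bar I_t=0$ elsewhere.
- $\bar f_t=(4T+2)\Gamma$ in the first row. In later rows, $\bar f_t=\gamma$ if the left edge of $t$ is a joint, and $\bar f_t=0$ if that edge is inside a segment or $0<d_t<\Delta$. Otherwise $\bar f_t=\Gamma$ if $d_t=0$, and $\bar f_t=-\Gamma$ if $d_t=\Delta$.

With all quantities zero for $t\le0$, put
$$\bar F_t=\sum_{i\le t}\bar f_i,\qquad E_t=\bar F_t-\bar I_t+\bar b_t-\bar b_{t-k},\qquad D_t=D_{t-k}+E_t-E_{t-1}.$$
Then $E_t$ is the sum of the last $k$ demands, as required. In the first row $D_t=(4T+2)\Gamma$, and afterwards $|E_t-E_{t-1}|\le4\Gamma$. So the demands are integers between $2\Gamma$ and $(8T+2)\Gamma$. Set $C^*=RN+\sum_tg_tE_t$.

### 3.5. Proof of Theorem 1

Lemmas 1 and 2 give part 1. They also show that the plans of cost $C^*$ have the same backlog vectors as the tight schedules.

For a schedule, write $X=F-\bar F$ and $a=b-\bar b$. Then
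$$X_t=I_t-\bar I_t+a_{t-k}-a_t.\tag{4}$$
If the schedule is tight, the following hold.

- (i) $a_t=0$ unless $t$ is open.
- (ii) $X_t=a_{t-k}-a_t$ if the entry of $t$ is not $-h$. At a special cell, $X_t\ge a_{t-k}$.
- (iii) Inside a segment, $X_t=X_{t-1}$ if $0<d_t<\Delta$. If $d_t=0$, then $X_t\ge X_{t-1}$. If $d_t=\Delta$, then $X_t\le X_{t-1}$.
- (iv) $X_{t-1}\le X_t+\gamma$ at a joint.

*Tight schedules give points of $\mathcal P$.* By (iii), $X$ has a constant value $\alpha$ on the middle of an atom. Call it the value of the atom. By (ii), $a=\alpha$ at the marked top cell and $a=-\alpha$ at the marked middle cell. Hence $X=-\alpha$ on the top and the bottom. The one exception is the shared cell of an ADD with $L=0$, where $X=-\alpha_U-\alpha_V$.

By (iv), values cannot decrease along a step, a long step or a drop. The same condition enforces COPY, SOURCE and TEST. At a read-out cell, $b_{t_j}=a_{t_j}=w_j$, so $w_j\ge0$.

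For an ADD with $L=0$, the three joints give
$$\alpha_A\le-\alpha_U,\qquad\alpha_B\le-\alpha_V,\qquad-\alpha_U-\alpha_V\le\alpha_O.$$
So $\alpha_O\ge\alpha_A+\alpha_B$.

For $L\ge1$, the segments in row $-1$ never reach depth zero, because $\Delta>2\beta-h$. So $X$ is non-increasing along each of them. Similarly, $X$ is non-decreasing along the segment in row 0. It follows that
$$\alpha_A\le X_{(-2,-2L-1)}=-X_{(-1,-2L-1)}\le-X_{(-1,0)}=a_{(-1,0)}.$$
The special cell gives $a_{(0,0)}\le X_{(1,0)}=-\alpha_B$. Therefore
$$\alpha_O\ge-X_{(1,2L+3)}=X_{(0,2L+3)}\ge X_{(0,0)}=a_{(-1,0)}-a_{(0,0)}\ge\alpha_A+\alpha_B.$$
All operations are enforced, so $w\in\mathcal P$.

*Points of $\mathcal P$ give tight schedules.* Take the exact assignment for $w\in\mathcal P$. Give each wire atom the value of its wire, and each auxiliary atom of a long step the negative of that value. Define $X$ and $a$ on atoms as above. When $L=0$, take $\alpha_U=-\alpha_A$ and $\alpha_V=-\alpha_B$.

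When $L\ge1$, put $\sigma=\alpha_A+\alpha_B$ and use these values on the listed segments of an ADD:

| Segments | $X$ | $a$ at marked cells |
|---|---|---|
| row $-2$ | $\alpha_A$ | $-\alpha_A$ |
| first in row $-1$ | $-\alpha_A$ | $\alpha_A$ |
| others in row $-1$ | $-\sigma$ | $\sigma$ |
| row $0$ | $\sigma$ | $-\alpha_B$ in column 0, otherwise $-\sigma$ |
| row $1$ | $-\sigma$ | no marked cells |

Set all other values of $X$ and $a$ to zero. Then (ii) and (iv) hold, $X$ is constant on each segment, and $|X_t|,|a_t|\le M$.

Put $b=\bar b+a$ and define $I$ by (4). By the choice of $\Gamma$, both are non-negative, and they vanish where Lemma 2 requires. The increments $f_t=\bar f_t+X_t-X_{t-1}$ have the required signs. Finally, $b_t\le2\Gamma\le D_t$ gives $s_t\ge0$. The schedule is tight, and it is integral if $w$ is. This proves parts 2 and 3.

For strong NP-hardness, apply the construction to the usual 0–1 formulation of 3-SAT. Then $M$, $T$ and all demands are polynomially bounded. ■

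The optimal cost in this reduction is a polynomially bounded multiple of a fixed rational. So the integer problem has no fully polynomial approximation scheme unless P = NP. Also, the choice $\mathcal P=\{2^{-j}\}$ gives instances of size polynomial in $j$ in which every optimal real plan has a backlog equal to $2^{-j}$.

## 4. Solution when backlogging is expensive

**Theorem 2.** *If $\Delta\le\max\{\beta,2\beta-h\}$, an optimal integer plan can be found in polynomial time. The costs may be part of the input, and the demands may be written in binary.*

Put $\omega=\min\{h,\Delta\}$. The hypothesis says that $\Delta+\omega\le2\beta$, which implies $\omega\le\beta$. Scale the costs to integers and increase $\beta$ by $1/(TN+1)$. Every plan has $\sum b_t\le TN$, so an optimal integer plan for the new costs is optimal for the old ones. We may therefore assume
$$\Delta+\omega<2\beta,\qquad\omega<\beta.$$

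Let (RP) be the problem of minimizing (2), summed over $t\le T+k$ and with $I_t=F_t-Q_t$, subject only to
$$b_t\ge0\quad(1\le t<T),\qquad F_t\ge Q_t\quad(1\le t\le T+k).$$
Here $F_0=0$, and all other $b_t$ are zero. The objective is non-negative, so real and integer optima exist.

**Lemma 3.** *Every real optimum and every integer optimum of (RP) satisfies $b_tb_{t+k}=0$ and $s_t\ge0$ for all $t$.*

**Proof.** Let $\varepsilon=1$ in the integer case, and let $\varepsilon>0$ be small in the real case. If one $Q_t$ rises by $\varepsilon$, we can raise $F_t$ with it at cost at most $\Delta\varepsilon$. If it falls by $\varepsilon$, we can keep or lower $F_t$, at cost at most $\omega\varepsilon$.

Suppose $b_t,b_{t+k}>0$, and reduce both by $\varepsilon$. This raises $Q_t$, lowers $Q_{t+2k}$ and leaves the other $Q_i$ unchanged. The cost changes by at most $(\Delta+\omega-2\beta)\varepsilon<0$.

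Suppose $t$ is the first period with $s_t<0$. Then $b_t>0$ and $Q_t-Q_{t-1}=s_t-s_{t-k}<0$. Reduce $b_t$ by $\varepsilon$ and replace $F_t$ by $\max\{F_t,Q_t+\varepsilon\}$. This is at most $\max\{F_t,F_{t-1}\}$, so the rise in $Q_t$ costs nothing. Allowing for the fall in $Q_{t+k}$, the cost changes by at most $(\omega-\beta)\varepsilon<0$. ■

When $s\ge0$, setting $I_t=0$ for $t\ge T$ does not increase the cost and gives a schedule. So it suffices to solve (RP) in integers.

We split the variables into unit levels, a standard device for problems with convex difference terms (see Hochbaum, 2001). A *sliced solution* consists of numbers $F_{t,\ell},b_{t,j}\in[0,1]$, for integers $\ell$ and $j\ge1$, satisfying
$$F_{t,E_t+1-j}\ge1-b_{t,j},\qquad F_{t,E_t+j}\ge b_{t-k,j}\qquad(1\le t\le T+k).\tag{5}$$
With finitely many exceptions, $b_{t,j}=0$, and $F_{t,\ell}$ is 1 for $\ell\le0$ and 0 for $\ell>0$. There are no exceptions for $F_{0,\ell}$, or for $b_{t,j}$ outside $1\le t<T$. Define the aggregates
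$$b_t=\sum_jb_{t,j},\qquad F_t=E_t+\sum_{j\ge1}\left(F_{t,E_t+j}+F_{t,E_t+1-j}-1\right).$$
The cost of the sliced solution is
$$\Delta\sum_{t,\ell}(F_{t,\ell}-F_{t-1,\ell})^++h\sum_t(F_t-E_t)+\beta\sum_tb_t.$$

Summing (5) shows that the aggregates are feasible for (RP). Their cost is no larger, since $\sum Q_t=\sum E_t$ and $F_t-F_{t-1}=\sum_\ell(F_{t,\ell}-F_{t-1,\ell})$.

Conversely, consider a solution of (RP) with $b_tb_{t-k}=0$ for all $t$. Truncating $F_t-\ell+1$ and $b_t-j+1$ to $[0,1]$ gives a sliced solution of the same cost. The first inequality in (5) follows from $F_t\ge E_t-b_t$. The second holds because $b_{t-k}>0$ implies $F_t\ge E_t+b_{t-k}$.

By Lemma 3, a real optimum of (RP) therefore gives an optimal sliced solution $\pi^*$. An integer optimum gives an optimal 0–1 sliced solution $\pi^\circ$. Call a coordinate *settled* if its value in $\pi^*$ is 0 or 1. The next lemma is the persistency property of Nemhauser and Trotter (1975) in the form we need.

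**Lemma 4.** *Some optimal 0–1 sliced solution agrees with $\pi^*$ on all settled coordinates.*

**Proof.** Let $\pi'$ agree with $\pi^*$ on settled coordinates and with $\pi^\circ$ elsewhere. For small $\varepsilon>0$, put $\pi_\varepsilon=\pi^*+\varepsilon(\pi^\circ-\pi')$.

Each constraint in (5) has two coordinates. If both or neither are settled, then $\pi'$ and $\pi_\varepsilon$ satisfy it. If exactly one is settled, its value satisfies the constraint regardless of the other, and $\pi^*$ satisfies it strictly. Hence $\pi'$ and $\pi_\varepsilon$ are feasible.

We claim that each term $\theta$ of the objective satisfies
$$\theta(\pi_\varepsilon)-\theta(\pi^*)\le\varepsilon\left(\theta(\pi^\circ)-\theta(\pi')\right).$$
Linear terms give equality. Consider $\theta=(p-p')^+$. If both coordinates are settled, the claim follows from convexity. If $\pi^\circ$ and $\pi'$ agree on both, the two sides are zero.

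Otherwise exactly one coordinate is settled, and it has the opposite value in $\pi^\circ$. If the settled value is $p=0$ or $p'=1$, the left side is zero and $\theta(\pi')=0$. In the other two cases the left side is $-\varepsilon$, and the right side is at least $-\varepsilon$.

Summing over all terms and using the optimality of $\pi^*$ shows that $\pi'$ costs no more than $\pi^\circ$. ■

**Proof of Theorem 2.** Fix the settled coordinates. For each $t$, at most one level of $F_t$ and one level of $b_t$ remain. Call these binary variables $\phi_t$ and $\psi_t$.

The remaining constraints have the forms $\phi_t+\psi_t\ge1$ and $\phi_{t+k}\ge\psi_t$. Since $\psi_t$ has positive cost, we may set $\psi_t=1-\phi_t$ if the first constraint is present, and $\psi_t=0$ otherwise. This leaves constraints $\phi_t+\phi_{t+k}\ge1$.

The only non-linear cost terms are
$$\Delta(\phi_t-\phi_{t-1})^+=\Delta(\phi_t-1)+\Delta\left(1-\min\{\phi_t,\phi_{t-1}\}\right).$$
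Represent the last part by a binary variable $\chi_t$ of cost $\Delta$, with $\chi_t+\phi_t\ge1$ and $\chi_t+\phi_{t-1}\ge1$. Set variables of negative cost to 1. What remains is a minimum-weight vertex cover problem in a subgraph of the graph $G$ with edges
$$\phi_{t-1}\chi_t,\qquad\chi_t\phi_t,\qquad\phi_t\phi_{t+k}.$$

An *odd $K_4$* is a subdivision of $K_4$ in which all four triangles become odd cycles. A graph with no odd $K_4$ is $t$-perfect (Gerards and Schrijver, 1986). In a $t$-perfect graph, a maximum-weight stable set, and hence a minimum-weight vertex cover, can be found in polynomial time (Grötschel *et al.*, 1986). It remains to show that $G$ has no odd $K_4$.

Draw $G$ on a cylinder, with $\phi_t$ at angle $2\pi t/k$ and height $t$. The edges through the $\chi_t$ follow a helix, and the other edges are vertical. There are no crossings.

A cycle uses helix edges in pairs. If it does not wind around the cylinder, its net displacement along the helix is zero. It then uses equally many upward and downward vertical edges, so it is even. Now cap the two ends of the cylinder. A subdivision of $K_4$ has four faces, and at least one contains neither end. The boundary of that face is even. ■

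The algorithm is as follows.

- *Step 1.* Perturb $\beta$ and solve the linear program (RP).
- *Step 2.* Form the vertex cover problem on its $O(T)$ fractional levels and solve it.
- *Step 3.* Round $F$ and $b$ accordingly, and set $I_t=0$ for $t\ge T$.
- *Step 4.* Recover a plan by Lemma 1.

## 5. Complexity and approximation when demand is random

In this section $W\le H$. The demands are independent, with explicitly listed finite distributions on the non-negative integers and rational probabilities. A policy observes $D_t$ before making the decisions of period $t$. The objective is expected cost.

The following reduction is a game against nature in the sense of Papadimitriou (1985). Unlike the stochastic programs shown PSPACE-hard by Dyer and Stougie (2006), it uses probabilities that do not depend on the decisions.

**Theorem 3.** *Fix costs with $W\le H$ and $\Delta>\max\{\beta,2\beta-h\}$. Deciding whether the optimal expected cost is at most a given rational is PSPACE-hard, for real as well as integer quantities. This holds even if each demand is constant or takes two equally likely values. The integer version is PSPACE-complete.*

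**Proof.** Take a quantified formula in conjunctive normal form, with variables $\xi_1,\dots,\xi_n$ in that order. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973). Regard the $\xi_i$ as independent fair bits. A player chooses $p_i^0,p_i^1\in[0,1]$ just before seeing $\xi_i$, and $p_i\in[0,1]$ just after. With $p_0=1$, require:

- $p_{i-1}\le p_i^0$ and $p_{i-1}\le p_i^1$ if $\xi_i$ is universal;
- $p_{i-1}\le p_i^0+p_i^1$ if $\xi_i$ is existential;
- $p_i\ge p_i^0-\xi_i$ and $p_i\ge p_i^1-(1-\xi_i)$;
- $p_n\le$ the number of true literals, for each clause.

If the formula is true, the player satisfies these inequalities in every scenario by reporting the truth values of the residual formulas.

Suppose it is false and some strategy always satisfies them. If $p_{i-1}>0$ and the residual formula is false, some $\sigma\in\{0,1\}$ has $p_i^\sigma>0$ and leaves the formula false. Taking $\xi_i=\sigma$ gives $p_i>0$. We end with $p_n>0$ and a false clause, a contradiction.

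We encode this linear system by the construction of Section 3, with one new gadget for each bit.

*A random source.* Take an atom at $(0,0)$, followed by both a step and a drop. Set $\bar b=0$ at its marked top cell $t_0$. Put a joint with $\gamma=1$ between its middle and the blank cell on its left. After computing the demands as before, add $2\xi$ to $D_{t_0}$.

Include the random part of $E_t$ in $\bar F_t$, so that (4) still holds. This adds $2\xi$ to $\bar f_{t_0}$, where there is slack, and subtracts it from $\bar f_{t_0+k}$. Thus, if $X=\alpha$ at the first middle cell, then $X=\alpha+2\xi$ on the rest of the middle. The step carries at least $\alpha+2\xi$, and the drop carries at least $\alpha$.

The joint gives $\alpha\ge-1$, and $b_{t_0}\ge0$ gives $\alpha+2\xi\ge0$. For either value of the bit, $\alpha\ge-\xi$. So the two wires carry at least $\xi$ and $-\xi$, with equality when $\alpha=-\xi$.

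*Timing.* Insert the sources at the bottom of the list, each well below the previous one, in the order
$$p_1^0,\ p_1^1,\ \xi_1,\ p_1,\ p_2^0,\ p_2^1,\ \xi_2,\ p_2,\ \dots$$
Then drop all wires below the last source, and draw the circuit that checks the inequalities.

In each scenario the cost is at least $RN+\sum g_tE_t$, an affine function of the bits. Let $C^*$ be its expectation. A policy has expected cost at most $C^*$ only if its schedule is tight in every scenario. Its read-out backlogs then satisfy the inequalities and are chosen in the required order. So the formula is true.

Conversely, suppose the formula is true, and use the exact assignment in each scenario. No value in a cell depends on a bit revealed in a later period. Lemma 1 therefore gives an integer policy of expected cost $C^*$.

In the integer version all quantities are bounded by the largest possible total demand. A depth-first evaluation of the dynamic programming recursion uses polynomial space. ■

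The approximation scheme uses the shifting idea of Baker (1994).

**Theorem 4.** *Fix costs with $W\le H$ and $R>0$, and fix $\varepsilon>0$. For independent demands, with real or integer quantities, a policy of expected cost at most $1+\varepsilon$ times the optimum can be computed in polynomial time. The degree of the polynomial does not depend on $k$.*

**Proof.** Let $K=\lceil4\Delta/(\varepsilon\min\{R,W,\beta\})\rceil$. Choose $i\in\{1,\dots,Kk\}$ and $j\in\{1,\dots,K\}$ uniformly. Put a *barrier* after every period congruent to $i$ modulo $Kk$. Put a *cut* at every barrier, and after every period whose column in $\{1,\dots,k\}$ is congruent to $j$ modulo $K$.

A *restricted* policy carries no stock or backlog across a cut. It also disposes, on return, of every item that was in use across a barrier.

Take an optimal policy. By Lemma 1 we may assume $y=0$. We may also assume its quantities are rational, so that they can be followed in small equal units. Simulate it with these changes:

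- Dispose of an item that would be held across a cut, or that returns across a barrier.
- When a demand would first wait across a cut, serve it with an extra new item, to be disposed of on return. Omit its later delivery. If the item intended for that delivery is on hand, dispose of it then.
- Whenever a remaining delivery calls for an item we do not have, produce a new one.

The result is a restricted policy with no more stock or backlog than before. A given period ends at a cut with probability at most $2/K$. A given use crosses a barrier with probability at most $1/K$. By (1), the expected extra cost is at most
$$\frac{\Delta}{K}\,\mathbb E\Big[2\sum_tu_t+4\sum_tb_t+N\Big]\le\varepsilon\,\mathrm{OPT}.$$
It therefore suffices to find the best restricted policy for each of the $K^2k$ pairs $(i,j)$.

Link $t$ to $t+1$ if no cut separates them, and to $t+k$ if no barrier does. The restricted problem splits over the connected components. Each component lies within $Kk$ consecutive periods and uses fewer than $2K$ columns, so it has at most $2K^2$ periods. By independence, demands outside a component cannot improve its policy.

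Each component thus has a scenario tree of constant depth and polynomial size. For real quantities, this gives a linear program.

For integer quantities, the coefficients are $0,\pm1$, and each constraint involves only variables on one root-to-leaf path. The primal graph, which joins variables that share a constraint, therefore has treedepth $O(K^2)$. Integer programs with bounded coefficients and bounded primal treedepth are solvable in polynomial time (Koutecký *et al.*, 2018). ■

## 6. Final comments

The threshold has a simple interpretation. Delaying a delivery by one period moves one unit of the requirement $Q$ forward by $k$ periods, at cost $\beta$. Removing that unit from a peak saves at most $\Delta$, and placing it in a trough saves at most $\min\{h,\Delta\}$. The integer problem is polynomial as long as moving the same unit twice cannot pay. It is universal as soon as it can.

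Our results assume that every item is reusable. The hardness results carry over to any model containing this case, including models with convex or concave costs. We have not determined the threshold for a fixed positive fraction of non-reusable items.

The reductions let $k$ grow with the instance, and the case of fixed $k$ with demands written in binary remains open above the threshold. We also leave open the exact complexity of random demand below the threshold.

## References

- Arulselvan, A., Akartunalı, K. and Van den Heuvel, W. (2021) Economic lot-sizing problem with remanufacturing option: complexity and algorithms. *Optimization Letters*, doi:10.1007/s11590-021-01768-3.
- Baker, B.S. (1994) Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, **41**, 153–180.
- Cohen, M.A., Nahmias, S. and Pierskalla, W.P. (1980) A dynamic inventory system with recycling. *Naval Research Logistics Quarterly*, **27**, 289–296.
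- De Loera, J.A. and Onn, S. (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, **17**, 806–821.
- Dyer, M. and Stougie, L. (2006) Computational complexity of stochastic programming problems. *Mathematical Programming*, **106**, 423–432.
- Gerards, A.M.H. and Schrijver, A. (1986) Matrices with the Edmonds–Johnson property. *Combinatorica*, **6**, 365–379.
- Golany, B., Yang, J. and Yu, G. (2001) Economic lot-sizing with remanufacturing options. *IIE Transactions*, **33**, 995–1003.
- Grötschel, M., Lovász, L. and Schrijver, A. (1986) Relaxations of vertex packing. *Journal of Combinatorial Theory, Series B*, **40**, 330–343.
- Halman, N., Klabjan, D., Mostagir, M., Orlin, J. and Simchi-Levi, D. (2009) A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, **34**, 674–685.
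- Hochbaum, D.S. (2001) An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, **48**, 686–701.
- Kiesmüller, G.P. and Van der Laan, E.A. (2001) An inventory model with dependent product demands and returns. *International Journal of Production Economics*, **72**, 73–87.
- Koutecký, M., Levin, A. and Onn, S. (2018) A parameterized strongly polynomial algorithm for block structured integer programs. *Proceedings of ICALP 2018*, 85:1–85:14.
- Nemhauser, G.L. and Trotter, L.E. (1975) Vertex packings: structural properties and algorithms. *Mathematical Programming*, **8**, 232–248.
- Papadimitriou, C.H. (1985) Games against nature. *Journal of Computer and System Sciences*, **31**, 288–301.
- Retel Helmrich, M.J., Jans, R., Van den Heuvel, W. and Wagelmans, A.P.M. (2014) Economic lot-sizing with remanufacturing: complexity and efficient formulations. *IIE Transactions*, **46**, 67–86.
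- Stockmeyer, L.J. and Meyer, A.R. (1973) Word problems requiring exponential time. *Proceedings of the Fifth ACM Symposium on Theory of Computing*, 1–9.
- Van den Heuvel, W. (2004) On the complexity of the economic lot-sizing problem with remanufacturing options. Econometric Institute Report EI 2004-46, Erasmus University Rotterdam.
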